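\documentclass{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ob}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Convergence of a Lattice Path Planner in Unknown Environments:\\ A Proof by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the two main theorems of Zhai, Egerstedt and Zhou on their potential-guided planner in a bounded domain of $\mathbb{R}^n$. The first says that if start and target can be joined with clearance $L$ from the obstacles and the boundary, then a search from the start with axis-parallel steps of length $l<2L/\sqrt n$ reaches the target in finitely many steps. We prove it by following a clear path one coordinate at a time and rounding to the lattice. One use of the triangle inequality then replaces the five lemmas of the original proof. The second says that re-planning happens only finitely often. We bound the number of rounds explicitly, assuming, as the original proof does, that the robots stop within a fixed distance, smaller than the sensing range, of the place where their path is blocked. An example shows that the weaker stopping condition printed in the original paper is not sufficient. Finally, under the hypotheses of the first theorem, robots that re-plan only at vertices of their path always arrive.
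\end{abstract}

\noindent\textbf{\textit{Keywords---}} path planning, unknown environment, resolution completeness, lattice rounding.

\section{Introduction}
A group of robots has to reach a target configuration among obstacles that it can sense only at short range. Zhai, Egerstedt and Zhou \cite{zez} proposed the following planner for this task. It grows a tree on a cubic lattice, always expanding the vertex of lowest potential, until the tree reaches the target. The robots follow the tree, and plan again when a new obstacle blocks their way. Two things could go wrong: the lattice could miss every passage to the target, or the re-planning could go on forever. The main theorems of \cite{zez}, Theorems 2.1 and 2.2 there, address these two dangers, and they are the subject of this note. The separate result of \cite{zez} on the Fokker--Planck search region is not treated.

Potential-guided best-first search on a grid goes back at least to Barraquand and Latombe \cite{bl}. Treating unseen space as free and re-planning when blocked is known as planning with the freespace assumption \cite{ks}. On a fixed finite graph it terminates because every failure removes an edge.

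For roadmap methods, the standard completeness proof places points along a clear path and replaces each of them by a nearby sample \cite{kkl,lbl,jip,tsp,jpbk}. Tsao, Solovey and Pavone \cite[Corollary 1]{tsp} obtain the grid spacing $2L/\sqrt n$ in this way. However, the roadmaps in \cite{jip,tsp,jpbk} join all samples up to at least twice the covering radius apart, which on a grid is the long diagonal of a cell. These results do not apply directly to a planner that has only the $2n$ axis-parallel steps.

For such steps we know of two arguments. The one in \cite[Lemmas 6.1--6.5]{zez} first extracts a path of maximal clearance from a compactness claim for the set of paths.\footnote{That claim, \cite[Lemma 6.1]{zez}, does not hold: faster and faster parametrizations of one nonconstant path have no uniformly convergent subsequence. We never need the maximal clearance to be attained.} It then surrounds the vertices of a stalled search by balls, takes the last point where the path leaves their union, and reaches a contradiction from an estimate for lattice steps starting on a sphere. The other comes from digital geometry: the integer points within $\sqrt n/2$ of a connected set are connected by axis-parallel steps \cite{bbb}, \cite[Corollary 1]{bb}. The proof in \cite{bb} orders the cells met by the set and runs an induction over them, using a separation argument and the connectedness of the integer points in a ball.

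In this note we write the required lattice path down directly. The proof has the following features.
\begin{enumerate}
\item It has a single lemma, which uses only uniform continuity, the triangle inequality and the convexity of a ball. There is no extremal path, exit point, sphere estimate or induction over cells, and no result of the papers above is used.
\item It keeps the full range $l<2L/\sqrt n$ and explains it: this inequality says that the rounding error is smaller than the clearance.
\item If the robots stop within distance $q$ of the blockage and the sensing range is $R>q$, it gives an explicit bound on the number of rounds.
\item If $l<2L/\sqrt n$ and the robots re-plan only at vertices, it shows that they reach the target.
\end{enumerate}

Our lemma is a variant of the theorem of \cite{bbb,bb} that controls whole edges as well as vertices. Sampling a clear path is taken from the roadmap literature, and changing one coordinate at a time is the textbook way to join points of a domain by an axis-parallel polygon. What we add is the observation that changing coordinates \emph{before} rounding leaves nothing else to prove. The bound on the number of rounds is a direct, quantitative form of the cluster point argument in \cite{zez}.

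Section \ref{algorithm} recalls the planner and states the results. Section \ref{example} gives two examples on the choice of stopping points. The proofs, which do not depend on the examples, are in Section \ref{convergence}, and Section \ref{conclusion} concludes.

\section{Algorithm}\label{algorithm}
The configuration space $\Omega\subset\mathbb{R}^n$ is bounded, with diameter $D$. The forbidden configurations form a set $\Ob$, in which we include $\mathbb{R}^n\setminus\Omega$. A set is \emph{free} if it does not meet $\Ob$. We identify a path with its image, and write $[u,v]$ for a segment and $\bar B(x,r)$ for a closed Euclidean ball. Let $\Gamma$ be the set of continuous free paths $\gamma:[0,T]\to\Omega$ from the start $x_s$ to the target $x_t$. The clearance assumption of \cite{zez} is that $\Gamma\ne\emptyset$ and
\begin{equation}\label{clear}
L=\sup_{\gamma\in\Gamma}\dist(\gamma,\Ob)>0.
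\end{equation}

The robots know a set $\Ob_c$ with $\mathbb{R}^n\setminus\Omega\subset\Ob_c\subset\Ob$. Whenever they are at $x$, the set $\Ob\cap\bar B(x,R)$ is added to $\Ob_c$, and nothing is ever removed. The planner (Algorithm 1 of \cite{zez}) starts with current configuration $x_c=x_s$. It repeats a \emph{round} made of the three stages below, until $x_c=x_t$ or the first stage fails.

\subsection{Graph generating}
Take $x_s$ as the origin and the orthonormal search directions $e_1,\dots,e_n$ as the axes. The \emph{neighbors} of a point $v$ are the points $v\pm le_j$. Given a potential $p$, for instance $p(x)=\|x-x_t\|$, the \emph{search} (Algorithm 2 of \cite{zez}) runs as follows.
\begin{enumerate}
\item Set $V=\{x_c\}$ and $E=\emptyset$.
\item If some $v\in V$ has $\|v-x_t\|\le L$ and $[v,x_t]\cap\Ob_c=\emptyset$, add $x_t$ and the edge $[v,x_t]$, and return $G=(V,E)$.
\item If all vertices have been expanded, report failure.
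\item Otherwise \emph{expand} an unexpanded vertex $v$ of lowest potential: for each neighbor $w\notin V$ with $[v,w]\cap\Ob_c=\emptyset$, add $w$ and the edge $[v,w]$. Go to Step 2.
\end{enumerate}
A \emph{walk} is a polygonal line through finitely many points of $l\mathbb{Z}^n$, in which consecutive points are equal or neighbors.

\begin{remark}
We have made two conventions of \cite{zez} explicit. First, clearance is also measured from the exterior of $\Omega$. The proof in \cite{zez} needs this too, and without it $\Omega$ could be a thin diagonal strip containing no lattice edge. Second, each vertex is expanded at most once, and the root takes part in the test of Step 2. The pseudocode in \cite{zez} omits to retire a vertex that yields nothing new and to test the root, but the proof of its Lemma 6.5 presupposes both.
\end{remark}

\subsection{Path finding}
In round $i$, tracing the edges of $G$ back from $x_t$ gives a path $\gamma_i$ from $x_c$ to $x_t$. This path avoids the set $\Ob_c$ known at the beginning of the round.

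\subsection{Environment updating}
The robots move along $\gamma_i$ while $\Ob_c$ grows. If $\Ob_c$ comes to meet $\gamma_i$, the round is \emph{blocked}. The robots then stop at a point $z_i$ of $\gamma_i$ without having entered $\Ob$, and $z_i$ becomes the new $x_c$. A round that is not blocked ends at $x_t$. Algorithm 1 of \cite{zez} has the robots stop near the blockage. Precisely, there is a constant $q$ with
\begin{equation}\label{stop}
\dist(z_i,\gamma_i\cap\Ob)\le q<R\qquad\text{for every blocked round }i.
\end{equation}

\begin{remark}\label{printed}
Formula (4) of \cite{zez}, as printed, asks only that \emph{some} known obstacle be within $q$ of $z_i$, whether or not it lies on $\gamma_i$. The proof of Theorem 2.2 there uses \eqref{stop}, at the step where $\|z_i-z_j\|<R-q$ is taken to imply that $\gamma_j$ meets an obstacle inside $\bar B(z_i,R)$. With the printed formula alone that theorem is false, as Section \ref{ex1} shows, so we state it with \eqref{stop}.
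\end{remark}

\subsection{Convergence and complexity}
The next two statements are the main theorems of \cite{zez}, with the same numbers and slightly stronger conclusions.

\begin{theorem}\label{thm1}
Assume \eqref{clear} and $l<2L/\sqrt n$. For any known set $\Ob_c$ and any free root $x_c$, the search stops after finitely many steps, and the graph it builds is finite and connected. If $x_c=x_s$, or more generally if a free walk joins $x_c$ to $x_s$, the search returns a graph containing $x_c$ and $x_t$.
\end{theorem}

\begin{theorem}\label{thm2}
If \eqref{stop} holds, the number $m$ of paths produced by the planner is finite, and
\[
m\le 1+\Big(1+\frac{2D}{R-q}\Big)^n .
\]
\end{theorem}

These theorems leave open the possibility that a later search fails because its root is off the lattice $l\mathbb{Z}^n$. Section \ref{ex2} shows that this can happen. It is excluded if the robots re-plan at vertices, which they can always do by returning to the last vertex they passed.

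\begin{corollary}\label{cor}
Assume \eqref{clear} and $l<2L/\sqrt n$. If every blocked round ends at a vertex of its path, the robots reach $x_t$ in finitely many rounds, whether or not \eqref{stop} holds.
\end{corollary}

\section{Examples}\label{example}
Both examples have $\Omega=(-100,100)^2$, $l=4$, $R=5$, $x_s=(0,0)$, $x_t=(42,40)$ and $p(x)=\|x-x_t\|$. There is one obstacle, known only through sensing. In both, $L\ge3$, so that $l<2L/\sqrt2$. For $0\le s<1$, let $\sigma_s$ be the staircase
\[
(s,0)\to(s+4,0)\to(s+4,4)\to(s+8,4)\to\cdots\to(s+40,40).
\]
Each vertex after the first has lower potential than its predecessor and than the other neighbors of its predecessor. Hence, if $\sigma_s$ avoids $\Ob_c$, the search from $(s,0)$ expands these vertices in order. The planned path then follows $\sigma_s$, except for a last piece within $L+4$ of $x_t$, far from the obstacle.

\subsection{Stopping far from the blockage}\label{ex1}
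Let the obstacle be $(-1,7)\times(3,4)$, so that $L=3$. Suppose the robot has moved along the horizontal axis to $(s,0)$, with $0\le s<1$. The staircase $\sigma_s$ meets the obstacle in $\{s+4\}\times(3,4)$. All these points are farther than $5$ from every position visited so far, so the robot plans to follow $\sigma_s$. At any $(s',0)$ with $s<s'<1$, some of them are within distance $5$, and the round is blocked.

The robot may therefore stop at $z_i=(1-2^{-i},0)$ for $i=1,2,\dots$. Each $z_i$ is at distance $3$ from the known part of the obstacle. The printed condition discussed in Remark \ref{printed} thus holds with $q=3$, and yet $m=\infty$.

\subsection{Stopping between vertices}\label{ex2}
Let the obstacle be the square $(6,18)^2$ with a slit, obtained by removing the part of $\sigma_0$ up to and including $(12,12)$. Then $L=6\sqrt2$, and the obstacle cannot be sensed from $x_s$. The robot follows $\sigma_0$ into the slit, whose end $(12,12)$ blocks the path. Let it stop at $(12,10)$, which satisfies \eqref{stop} with $q=2$.

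The four edges at this root contain the known obstacle points $(11,10)$, $(13,10)$, $(12,7)$ and $(12,13)$, so the second search fails. The same happens if the slit has a small positive width. (Remark 1 of \cite{zez} informally sets narrow gaps aside. Our results allow them.)

\section{Convergence Analysis}\label{convergence}
For $x\in\mathbb{R}^n$, let $\hat x\in l\mathbb{Z}^n$ be obtained by rounding each coordinate $a$ to $l\lfloor a/l+1/2\rfloor$. No coordinate moves by more than $l/2$, so
\[
\|\hat x-x\|\le\rho:=\frac{l\sqrt n}{2}.
\]
The hypothesis $l<2L/\sqrt n$ says exactly that $\rho<L$.

\begin{lemma}\label{round}
If \eqref{clear} holds and $\rho<L$, then a free walk joins $x_s$ to $\hat x_t$, and $[\hat x_t,x_t]$ is free.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<\min(l,L-\rho)$. By \eqref{clear} there is a path $\gamma\in\Gamma$ such that $\bar B(y,\rho+\epsilon)$ is free for every $y\in\gamma$. By uniform continuity, there is a finite sequence of points of $\gamma$ from $x_s$ to $x_t$ in which consecutive points are less than $\epsilon$ apart. Pass from each point $y$ to the next point $y'$ one coordinate at a time, through
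\[
u_j=(y'_1,\dots,y'_j,y_{j+1},\dots,y_n),\qquad j=0,\dots,n.
\]
The points $u_{j-1}$ and $u_j$ differ in at most one coordinate, and by less than $l$. So $\hat u_{j-1}$ and $\hat u_j$ are equal or neighbors, and $\hat u_0,\dots,\hat u_n$ is a walk from $\hat y$ to $\hat{y}'$. Moreover,
\[
\|\hat u_j-y\|\le\|\hat u_j-u_j\|+\|u_j-y\|\le\rho+\epsilon .
\]
By convexity this walk, edges included, lies in the free ball $\bar B(y,\rho+\epsilon)$. Concatenating these walks joins $\hat x_s=x_s$ to $\hat x_t$. Finally, $[\hat x_t,x_t]$ lies in the free ball $\bar B(x_t,\rho)$.
\end{proof}

The results of Section \ref{algorithm} now follow.

\begin{proof}[Proof of Theorem \ref{thm1}]
The vertices other than $x_t$ lie in the finite set $(x_c+l\mathbb{Z}^n)\cap\Omega$, and each is expanded at most once. So the search stops with a finite graph. Every new vertex is attached to an older one, so the graph is connected.

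Suppose a free walk joins $x_c$ to $x_s$. By Lemma \ref{round} it extends to a free walk ending at $\hat x_t$. If the search failed, all vertices would have been expanded, so $V$ would contain each point of this walk in turn, including $\hat x_t$. But $\|\hat x_t-x_t\|\le\rho<L$ and $[\hat x_t,x_t]$ is free, so Step 2 would have returned a graph before Step 3 reported failure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $i<j$ be blocked rounds. The set $\Ob\cap\bar B(z_i,R)$ is known when $\gamma_j$ is planned, so $\gamma_j$ avoids it. With \eqref{stop}, this gives
\[
R\le\dist(z_i,\gamma_j\cap\Ob)\le\|z_i-z_j\|+q .
\]
The open balls of radius $r=(R-q)/2$ around the stopping points are therefore disjoint. They all lie in $\bar B(x_s,D+r)$, so by comparing volumes there are at most $(1+D/r)^n$ blocked rounds. A path that is not blocked is the last one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
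By induction on the rounds, the edges already traversed contain a free walk from $x_s$ to the current root. By Theorem \ref{thm1}, no search fails. It remains to count edges, as is usual under the freespace assumption \cite{ks}. All edges in all rounds have their endpoints in the finite set $(l\mathbb{Z}^n\cap\Omega)\cup\{x_t\}$. In a blocked round some edge of the path comes to meet $\Ob_c$, and this edge is never used again. So some round is not blocked, and it ends at $x_t$.
\end{proof}

\begin{remark}
The constant $2/\sqrt n$ cannot be increased. If $\rho>L$ and $x_t$ is the center of a lattice cell, no point of $l\mathbb{Z}^n$ passes the test in Step 2, and the search from $x_s$ fails.
\end{remark}

\section{Conclusion}\label{conclusion}
The convergence of the planner rests on two inequalities. When the rounding error $l\sqrt n/2$ is below the clearance $L$, a clear path traversed one coordinate at a time rounds to a free walk, and so the search from the start succeeds. When the robots stop within $q<R$ of each blockage, their stopping points are at least $R-q$ apart, and a bounded domain holds only finitely many of them. Neither argument uses the potential or any regularity of the obstacles, so the results hold for every order of expansion. The proofs are also unchanged if the radius $L$ in Step 2 is replaced by any number at least $l\sqrt n/2$, so that a lower bound on the clearance is enough to run the planner.

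\end{document}
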